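# ROBUST MIMO COGNITIVE RADIO GAMES: SNR-INDEPENDENT UNIQUENESS CONDITIONS AND ORDER-OPTIMAL THRESHOLDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the priced game in which MIMO secondary users, with full-column-rank direct channels, share spectrum under worst-case global interference constraints. The known P-matrix test for uniqueness of the Nash equilibrium (NE) and convergence of best responses keeps the mutual interference below the noise floor. We replace it with a weaker test. Let $\alpha$ be the cross-to-direct gain ratio, and let $\delta$ measure the smallest uncertainty radius relative to the largest secondary-to-primary channel. If $\delta>0$, the new test holds at every SNR and every price once $\alpha$ is below a multiple of $\delta^2$, and the price iteration then converges too. For spherical uncertainty regions and fixed prices, we determine the largest $\alpha$ that guarantees uniqueness, up to factors depending on the numbers of antennas and users. For large SNR, small $\delta$, at least three users and multi-antenna transmitters, it is $\max\{\delta,\mathrm{snr}^{-1/2}\}$ for square direct channels and $\max\{\delta^2,\mathrm{snr}^{-1/2}\}$ when tall ones are allowed.

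***Index Terms*—** Cognitive Radio, MIMO Games, Worst-Case Robustness, Asynchronous Algorithms, Thompson Metric.

## 1. INTRODUCTION

In a cognitive radio network, secondary users (SUs) must limit their interference at primary users (PUs) whose channels they know only approximately. Yang, Song, Scutari and Palomar [1, 2] enforce worst-case aggregate limits through prices. Their main result [1, Thm. 4] gives a unique NE and convergent best responses at fixed prices when a matrix $\Upsilon$ is a P-matrix. If $\Upsilon$ is positive definite, the prices converge as well [1, Thm. 6]. A test of the same kind covers general convex constraints in [3]. Single-antenna pricing is treated in [4], and robust local constraints in [5].

The test of [1] fails at high SNR whenever two links interfere with each other, however weakly. SNR-independent conditions are available for the unpriced game with full-row-rank direct channels [6], but they rest on the waterfilling projection, which the robust price destroys. In the robust games of [7, 8], where the uncertainty concerns the secondary links, it tightens the known conditions.

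In this paper we show that uncertainty about the PU channels has the opposite effect. Assuming full-column-rank direct channels, as in [1], we prove three things.

1. For arbitrary ellipsoidal regions, a weaker test suffices (Theorem 3). It holds at all SNRs and prices if $\alpha\le\delta^2/(8NJ)$, for $J$ users with at most $N$ transmit antennas. The same condition makes the price iteration converge (Theorem 5).
2. For spherical regions and fixed prices, it suffices that $\alpha\lesssim\mathrm{snr}^{-1/2}$ (for $\mathrm{snr}\ge1$), or that $\alpha\lesssim\delta$ if the direct channels are square (Theorem 4). The constants depend only on $N$.
3. Three-user examples show that the orders $\delta$, $\delta^2$ and $\mathrm{snr}^{-1/2}$ cannot be improved (Corollary 7).

Some of our tools are borrowed. Trace inequalities for differences of log-det gradients appear in [9], oblique left inverses for tall channels in [6], and the asynchronous convergence argument in [10]. The Thompson metric has been used for matrix fixed points [11] and for best responses in markets [12]. The new ingredients are a bound on the water level in terms of the uncertainty (Lemma 1) and a sensitivity estimate for the robust best response (Lemma 8). Longer proofs are in the Appendix.

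## 2. SYSTEM MODEL AND PROBLEM FORMULATION

There are $J\ge2$ SUs and $K$ PUs. SU $q$ has $N_q\le N$ transmit antennas, budget $P_q$ and noise covariance $R_{n_q}\succ0$. The channel from transmitter $r$ to receiver $q$ is $H_{qr}$, and each $H_{qq}$ has full column rank. The worst-case interference of SU $q$ at PU $k$ is

$$\phi_{kq}(Q)=\max\{\operatorname{tr}(GQG^H):\ \operatorname{tr}((G-\hat G_{kq})T_{kq}(G-\hat G_{kq})^H)\le\varepsilon_{kq}^2\},$$

where $T_{kq}\succ0$. The regions are *spherical* if all $T_{kq}=I$. We write $\|\cdot\|$ for the spectral norm, and $\pm A\preceq B$ for $-B\preceq A\preceq B$.

Replace $H_{qr}$ by $\sqrt{P_r}R_{n_q}^{-1/2}H_{qr}$, and multiply $\hat G_{kq}$ and $\varepsilon_{kq}$ by $\sqrt{P_q}$. This gives an equivalent model with unit budgets and identity noise, which we use unless stated otherwise. Put

$$R_q=I+\sum_{r\ne q}H_{qr}Q_rH_{qr}^H,\qquad E_q=(H_{qq}^HR_q^{-1}H_{qq})^{-1},\qquad W_q=Q_q+E_q .$$

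The rate of SU $q$ is $\log\det W_q-\log\det E_q$.

**The two games.** In the game $\mathcal G_\mu$ with prices $\mu\ge0$, SU $q$ solves

$$\max_{Q_q\succeq0,\ \operatorname{tr}Q_q\le1}\ \log\det(Q_q+E_q)-\sum_k\mu_k\phi_{kq}(Q_q).\tag{1}$$

The slack variables of [1] are set to $\phi_{kq}(Q_q)$. By strict concavity the best response is unique and continuous, so an NE exists. The full game $\mathcal G$ also requires, for given limits $I_k>0$,

$$0\le\mu_k\ \perp\ I_k-\sum_q\phi_{kq}(Q_q)\ge0\qquad\forall k.\tag{2}$$

**Network parameters.** Let $\mathrm{snr}=\min_q\sigma_{\min}(H_{qq})^2$. Let $\mathrm{inr}$ be the largest row or column sum of the matrix $\mathcal I$ with zero diagonal and $\mathcal I_{qr}=\|H_{qr}\|^2$. Set

$$m_{kq}=\frac{\varepsilon_{kq}^2}{\lambda_{\max}(T_{kq})},\qquad M_{kq}=\Big(\|\hat G_{kq}\|+\frac{\varepsilon_{kq}}{\sqrt{\lambda_{\min}(T_{kq})}}\Big)^2,$$

$$\alpha=\frac{\mathrm{inr}}{\mathrm{snr}},\qquad \delta^2=\min_k\frac{\min_qm_{kq}}{\max_qM_{kq}}\le1,\qquad\kappa=\frac{2N}{\delta^2}.$$

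PUs whose $M_{kq}$ all vanish are discarded. For spheres of a common radius $\varepsilon$, we have $\delta=\varepsilon/(\varepsilon+\max\|\hat G_{kq}\|)$. Neither $\alpha$ nor $\delta$ changes when all budgets, or all noise covariances, are scaled by a common factor.

## 3. PROPERTIES OF THE BEST RESPONSE

For given $\mu$, define

$$p_q=\min\Big\{1,\frac{N}{\sum_k\mu_km_{kq}}\Big\},\qquad w_q=\frac1{N+\sum_k\mu_kM_{kq}}.$$

**Lemma 1** *For any $E_q\succ0$, the solution of (1) satisfies $Q_q\preceq p_qI$ and $W_q\succ w_qI$.*

*Proof.* Drop the index $q$. Every admissible $G$ has $G^HG\preceq M_kI$. Also $\phi_k(Q)\ge m_k\|Q\|$, as one sees by averaging over $G=\hat G_k\pm\sqrt{m_k}\,xv^H$, with $x$ a unit vector and $v$ a top unit eigenvector of $Q$.

The KKT conditions read $W^{-1}=\lambda I+\Gamma-Z$, with $\lambda\ge0$, $\lambda(1-\operatorname{tr}Q)=0$, $Z\succeq0$ and $ZQ=0$. Here $\Gamma$ is a subgradient of $\sum_k\mu_k\phi_k$, so $\Gamma\preceq\sum_k\mu_kM_kI$ and $\operatorname{tr}(\Gamma Q)=\sum_k\mu_k\phi_k(Q)$. Multiplying by $Q$ and taking traces gives

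$$\lambda+\sum_k\mu_k\phi_k(Q)=\operatorname{tr}(W^{-1}Q)<N.$$

Both claims follow. ∎

Let $p=\min\{1,N/\sum_k\mu_k\min_qm_{kq}\}$. Then

$$p_q\le p,\qquad w_q\ge p/\kappa,\qquad E_q\preceq\nu I\ \text{ if all }Q_r\preceq pI,\quad\text{where }\nu=\frac{1+p\,\mathrm{inr}}{\mathrm{snr}}.\tag{3}$$

Thus no user's power exceeds $\kappa$ times the lowest water level, whatever the noise and the prices.

Let $\bar E_q$ be the value of $E_q$ when $Q_r=p_rI$ for all $r\ne q$, and let $\theta_q=\min\{1,\|\bar E_q\|/w_q\}$. Define $C(\mu)$ by $C_{qq}=0$ and

$$C_{qr}=\theta_q\min\Big\{\|H_{qr}(p_rI+\bar E_r)H_{qr}^H\|,\ \frac1{1-\theta_r}\Big\},\qquad q\ne r,\tag{4}$$

with $1/0=\infty$.

Call $Q_r$ *regular for $\mu$* if it is the best response, at price $\mu$, to a profile with $Q_j\preceq p_jI$ for all $j\neq r$. We attach to it the matrices $E_r,W_r$ of that response. Every NE consists of regular strategies.

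**Lemma 2** *For $r\ne q$, let $Q_r$ be regular for $\mu$ and $Q_r'$ regular for $\mu'$. Let $Q_q$ and $Q'_q$ be the best responses to these two profiles at the respective prices. Put $e_r=\|W_r^{-1/2}(Q_r-Q_r')W_r'^{-1/2}\|_F$ for every $r$. Then*

$$e_q^2-e_q\sum_r\sqrt{C_{qr}(\mu)C_{qr}(\mu')}\,e_r\le-\sum_k(\mu_k-\mu_k')\big(\phi_{kq}(Q_q)-\phi_{kq}(Q_q')\big).\tag{5}$$

## 4. DISTRIBUTED ALGORITHMS FOR $\mathcal G_\mu$

> **Algorithm 1: Asynchronous Best Response**
>
> **Data:** any feasible profile.
>
> **S.1:** Some users solve (1), using possibly outdated strategies of the others. The rest keep their strategies.
>
> **S.2:** Repeat S.1.

Every user updates infinitely often, and every outdated strategy eventually ceases to be used. There are then times $0=n_0<n_1<\cdots$ such that each strategy held or used from time $n_{j+1}$ on was computed at or after $n_j$. We call the intervals between these times *epochs*. In the Jacobi scheme, each iteration is an epoch.

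In the original units, let $S_r=R_{n_r}+\sum_jP_jH_{rj}H_{rj}^H$. The matrix of [1] has unit diagonal and¹

$$\Upsilon_{qr}=-\|H_{qr}H_{rr}^\dagger\|^2\,\frac{\|S_r\|}{\lambda_{\min}(R_{n_q})},\qquad q\ne r.\tag{6}$$

**Theorem 3** *If $\rho(C(\mu))<1$, then $\mathcal G_\mu$ has a unique NE, and Algorithm 1 converges to it geometrically in the number of epochs. This hypothesis holds for every $\mu\ge0$ in each of the following cases:*

*(i) $\Upsilon$ is a P-matrix. Indeed, $C(\mu)\le I-\Upsilon$ entrywise.*

*(ii) $\alpha\le\delta^2/(8NJ)$. In this case all row and column sums of $C(\mu)$ are at most $1/2$.*

Spherical regions allow much stronger interference.

**Theorem 4** *Let the regions be spherical, and suppose that either*

*(a) $\alpha(1+\mathrm{inr})\le1/(2000N^2)$, or*

*(b) all $H_{qq}$ are square and $\alpha\le\delta/(10^4N^{5/2})$.*

*Then for every $\mu\ge0$ the game $\mathcal G_\mu$ has a unique NE, and Algorithm 1 converges to it. In a suitable metric, the error bound halves in each epoch after the first.*

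**Interpretation of the conditions.** Since $\|S_r\|\ge P_r\|H_{rr}\|^2$, we have $|\Upsilon_{qr}|\ge\mathcal I_{qr}$. The test of [1] therefore forces $\rho(\mathcal I)<1$. By contrast, (a) lets $\mathrm{inr}$ grow like $\sqrt{\mathrm{snr}}$, even with perfect channel knowledge. This is also the scale up to which treating interference as noise is known to be nearly optimal for two scalar links [13]. Conditions (ii) and (b) let $\mathrm{inr}$ grow linearly in $\mathrm{snr}$.

For example, two symmetric users with $N=2$, $\delta=1/3$ and $\alpha=1/300$ satisfy (ii) at every SNR, while $\Upsilon$ is not a P-matrix once $\mathrm{snr}\ge300$. The constants of Theorem 4 are not optimized, so (4) is the test to use on a given network of moderate SNR. For $\mu=0$ and square channels, the condition of [6] can be weaker than ours.

¹ The indices printed in [1] need correcting. The pseudoinverse there is that of $H_{qq}$, which makes the product undefined unless $N_q=N_r$, and with it uniqueness can fail. Take $H_{11}=2H_{12}=\operatorname{diag}(1,0.1)$, $H_{22}=2H_{21}=\operatorname{diag}(0.1,1)$, and one PU with $\hat G=0$, $\varepsilon=1$, $T_1=\operatorname{diag}(0.01,1)$, $T_2=\operatorname{diag}(1,0.01)$, $\mu=0.019$. The off-diagonal entries then have modulus at most $9/16$, yet $(T_1/1.01,0)$ and $(0,T_2/1.01)$ are both NEs. Using $S_q$ instead of $S_r$ in (6) is a diagonal similarity and does not affect the P-property.

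## 5. DISTRIBUTED ALGORITHMS FOR $\mathcal G$

When $\mathcal G_\mu$ has a unique NE $Q^\star(\mu)$, put $h_k(\mu)=I_k-\sum_q\phi_{kq}(Q_q^\star(\mu))$. We use the outer loop of [1].

> **Algorithm 2: Price Iteration**
>
> **Data:** $\mu^{(0)}\ge0$.
>
> **S.1:** Obtain $Q^\star(\mu^{(n)})$ from Algorithm 1.
>
> **S.2:** Set $\mu^{(n+1)}=[\mu^{(n)}-\gamma_nh(\mu^{(n)})]^+$ and return to S.1.

**Theorem 5** *Suppose that, for some $c_0>0$, $x^T(I-C(\mu))x\ge c_0\|x\|^2$ for all $x\in\mathbb R^J$ and $\mu\ge0$. Put*

$$\omega=1+\frac{1+\mathrm{inr}}{\mathrm{snr}},\qquad c=\frac{c_0}{N\omega^2\sum_{k,q}M_{kq}^2}.$$

*Then all equilibria of $\mathcal G$ have the same covariances. If $0<\inf\gamma_n\le\sup\gamma_n<2c$, the prices and covariances of Algorithm 2 converge to an equilibrium of $\mathcal G$.*

By Theorem 3, the hypothesis holds if the matrix (6) is positive definite. It also holds, with $c_0=1/2$ and at every SNR, if $\alpha\le\delta^2/(8NJ)$.

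## 6. COUNTEREXAMPLES AND THRESHOLDS

**Proposition 6** *Let $s>0$ and $39/\sqrt s\le a\le1$. There are two networks with $J=3$, $K=1$, $N=2$, spherical regions, $\mathrm{snr}=s$ and $\alpha\le a$, with these properties. In both, $\mathcal G_\mu$ has two distinct NEs at $\mu=1$, which are also equilibria of $\mathcal G$, and the Jacobi scheme can cycle. The first has square direct channels and $\delta\ge a/31$. The second has two tall direct channels and $\delta^2=3a/20$.*

*Proof.* Let $u_1,u_2$ be the standard basis of $\mathbb C^2$, and put

$$x_1=\frac{as}5,\quad x_2=\frac{a^2s}{500},\quad D=\operatorname{diag}(\sqrt{x_1},\sqrt{x_2}),\quad K_0=\begin{bmatrix}1&1\\1&2\end{bmatrix},\quad\Gamma_0=\frac13\begin{bmatrix}4&-2\\-2&5\end{bmatrix}.$$

Then $3\le x_2\le x_1/100$. Since $K_0\succ I/3$, we have $DK_0D\succ I$. Take

$$H_{qq}=\sqrt s\,I,\quad H_{12}=H_{21}=\sqrt{x_1}\,u_2u_1^H,\quad H_{13}=H_{23}=\big(2(DK_0D-I)\big)^{1/2},\quad H_{31}=H_{32}=0.$$

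As $\|H_{13}\|^2\le2(x_1+2x_2)$, we get $\mathrm{inr}\le5x_1$ and hence $\alpha\le a$. All radii equal 1.

User 3 has $\hat G=0$, so its price term is $\|Q_3\|$. At $Q_3=I/2$ its rate gradient $(1/s+1/2)^{-1}I$ dominates the subgradient $I/2$, and its budget is tight. Its best response is therefore $I/2$.

For users 1 and 2, let $\Gamma=sD^{-1}\Gamma_0D^{-1}$, $G=\Gamma^{1/2}$ and $g=Gu_1$, so that $\|g\|^2=20/(3a)>1$. Give both the nominal channel $\hat G=G\operatorname{diag}(1-1/\|g\|,1)$. Then $G$ is admissible, and $\phi(tu_1u_1^H)=t\|g\|^2$ for $t\ge0$. Hence $\Gamma$ is a subgradient of $\phi$ both at $0$ and at $Q^\circ=(a/20)u_1u_1^H$.

If the other of these two users plays $0$, then $E=DK_0D/s$, and

$$\Gamma-(Q^\circ+E)^{-1}=sD^{-1}\begin{bmatrix}0&0\\0&5/6\end{bmatrix}D^{-1}.$$

This matrix is positive semidefinite and annihilates $Q^\circ$, so $Q^\circ$ is the best response. If the other plays $Q^\circ$, then $E=D(K_0+5u_2u_2^H)D/s$, and

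$$\Gamma-E^{-1}=\frac s6\,D^{-1}\begin{bmatrix}1&-3\\-3&9\end{bmatrix}D^{-1}\succeq0,$$

so $0$ is the best response.

Thus $(Q^\circ,0,I/2)$ and $(0,Q^\circ,I/2)$ are NEs. Both satisfy (2) with $I_1=5/6$. The Jacobi scheme alternates between $(0,0,I/2)$ and $(Q^\circ,Q^\circ,I/2)$. Finally, $\|\hat G\|^2\le\operatorname{tr}\Gamma\le900/a^2$, which gives $\delta\ge a/31$.

For the second network, remove the second transmit antenna of users 1 and 2. The strategies $0$ and $Q^\circ$ remain feasible with the same payoffs, so they remain best responses. Now $\delta^2=1/\|g\|^2=3a/20$. ∎

Fix $N\ge2$ and $J\ge3$. Let $\alpha_{\rm col}(s,\delta_0)$ be the supremum of those $a$ for which every network with spherical regions, $\mathrm{snr}=s$, $\delta\ge\delta_0$ and $\alpha\le a$ has a unique NE at every price. Define $\alpha_{\rm sq}(s,\delta_0)$ in the same way for square direct channels only.

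**Corollary 7** *Let $s\ge39^2$ and $0\le\delta_0\le1/31$, and put $c_N=10^{-4}N^{-5/2}$. Then*

$$c_N\le\frac{\alpha_{\rm sq}(s,\delta_0)}{\max\{\delta_0,s^{-1/2}\}}\le39,\qquad\min\Big\{c_N,\frac1{8NJ}\Big\}\le\frac{\alpha_{\rm col}(s,\delta_0)}{\max\{\delta_0^2,s^{-1/2}\}}\le39 .$$

*Proof.* If $\alpha\le c_Ns^{-1/2}$, condition (a) of Theorem 4 holds. The lower bounds follow from this together with Theorem 4(b) and Theorem 3(ii), respectively. For the upper bounds, apply Proposition 6 with $a=\max\{39/\sqrt s,31\delta_0\}$ and with $a=\max\{39/\sqrt s,20\delta_0^2/3\}$. If $J>3$, add isolated copies of user 3. ∎

## 7. CONCLUSIONS

Uncertainty about the primary channels ties each SU's transmit power to the water level, which then takes over the role of the noise floor. This yields uniqueness and convergence conditions that do not depend on the SNR or the prices. For spherical regions and fixed prices, the dependence on the SNR and on $\delta$ is optimal in order. We have not determined the best constants, nor whether Theorem 4 extends to general ellipsoids or to the price iteration.

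## 8. APPENDIX: PROOFS

Let $L_q=E_qH_{qq}^HR_q^{-1}$. Then $L_qH_{qq}=I$ and $L_qR_q=E_qH_{qq}^H$. For any two profiles, this gives

$$L_qR_qL_q^H=E_q,\qquad E_q-E_q'=L_q(R_q-R_q')L_q'^H.\tag{7}$$

### 8.1. Proof of Lemma 2

Write $X_r=Q_r-Q_r'$ and $Y=E_q-E_q'$. Optimality of $Q_q$ gives

$$-\operatorname{tr}(W_q^{-1}X_q)\le\sum_k\mu_k\big(\phi_{kq}(Q_q')-\phi_{kq}(Q_q)\big).$$

Add the analogous inequality for $Q_q'$, and use $W_q'^{-1}-W_q^{-1}=W_q^{-1}(X_q+Y)W_q'^{-1}$. By Cauchy–Schwarz, the right side of (5) is at least $e_q^2-e_q\|W_q^{-1/2}YW_q'^{-1/2}\|_F$. By (7),

$$W_q^{-1/2}YW_q'^{-1/2}=\sum_{r\ne q}\Phi_r\,\big(W_r^{-1/2}X_rW_r'^{-1/2}\big)\,\Phi_r'^H,$$

where

$$\Phi_r=\big(W_q^{-1/2}L_qR_q^{1/2}\big)\big(R_q^{-1/2}H_{qr}W_r^{1/2}\big)$$

and $\Phi_r'$ is its primed analogue. It remains to show that $\|\Phi_r\|^2\le C_{qr}(\mu)$.

By Lemma 1, every regular strategy, including $Q_q$, satisfies $E_r\preceq\theta_rW_r$ and $W_r\preceq p_rI+\bar E_r$. The first factor of $\Phi_r$ thus has squared norm $\|W_q^{-1/2}E_qW_q^{-1/2}\|\le\theta_q$. The squared norm of the second factor is at most both terms of the minimum in (4), because $R_q\succeq I$ and

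$$R_q\succeq H_{qr}Q_rH_{qr}^H\succeq(1-\theta_r)H_{qr}W_rH_{qr}^H.\qquad∎$$

### 8.2. Proof of Theorem 3

Choose $v>0$ and $\beta<1$ with $Cv\le\beta v$. In Lemma 2, take $\mu'=\mu$ and let the primed profile be an NE. Each response to regular strategies then satisfies $e_q\le\sum_rC_{qr}e_r$.

From time $n_2$ on, all strategies in use are regular. The supremum of $e_r/v_r$ over the strategies held or used from time $n_j$ on is finite for $j=2$, and it shrinks by the factor $\beta$ each time $j$ increases. Since $\|Q_r-Q_r'\|_F\le(1+\|\bar E_r\|)e_r$, the algorithm converges. Starting it at another NE proves uniqueness.

*(i)* The matrix $p_rI+\bar E_r$ is largest when all $p_j=1$. In the original units it then equals $(P_rH_{rr}^HS_r^{-1}H_{rr})^{-1}$, which is at most $\|S_r\|(P_rH_{rr}^HH_{rr})^{-1}$. Substituting this in the first term of (4) gives $C_{qr}\le|\Upsilon_{qr}|$. A matrix with unit diagonal and nonpositive off-diagonal entries is a P-matrix exactly when $\rho(I-\Upsilon)<1$ [14]. Hence $\rho(C)<1$.

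*(ii)* Here $\kappa\alpha\le1/(4J)$, and (3) gives $\theta_q\le\min\{1,\kappa\nu/p\}$.

If $p\,\mathrm{inr}\le1$, then $\nu\,\mathrm{inr}\le2\alpha$. The first term of (4) bounds every row and column sum by

$$\min\{1,\kappa\nu/p\}\,(p+\nu)\,\mathrm{inr}\le(\kappa+1)\,\nu\,\mathrm{inr}\le3\kappa\alpha<\tfrac12 .$$

If $p\,\mathrm{inr}>1$, then $\nu\le2\alpha p$, so $\theta_q\le1/(2J)$. The second term of (4) gives $C_{qr}\le1/(2J-1)$, and the sums are again below $1/2$. ∎

### 8.3. Proof of Theorem 4

**Regularization.** Fix a user and drop its index. Let $b(E)$ be the solution of (1). For a spherical region with $\varepsilon>0$ and for $Q\succeq0$, the S-lemma [15, App. B] gives

$$\phi(Q)=\inf_{\eta>\|Q\|}\ \Big\{\eta(\varepsilon^2-\operatorname{tr}A)+\eta^2\operatorname{tr}\big(A(\eta I-Q)^{-1}\big)\Big\},\qquad A=\hat G^H\hat G.\tag{8}$$

For $\tau\in(0,1]$, define $\phi_k^\tau$ by appending the rows $\sqrt\tau I$ to $\hat G_k$ and increasing the radius by $\tau$. This function is convex and positively homogeneous. Appending zero rows leaves $\phi_k$ unchanged, by (8) if $\varepsilon_k>0$ and trivially otherwise. Hence $\phi_k^\tau\to\phi_k$ uniformly on the feasible set as $\tau\to0$.

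For $\phi^\tau_k$ we have $A\succ0$. When $Q\succ0$, the expression in (8) has a positive second derivative in $\eta$ and diverges at both ends of its domain. It therefore has a unique minimizer $\eta_k>\|Q\|$, and $\phi_k^\tau$ is smooth.

Put $D_k=(\eta_kI-Q)^{-1}$. Freezing $\eta=\eta_k$ gives a majorant of $\phi_k^\tau$ that touches it at $Q$. So $\Gamma_k:=\nabla\phi_k^\tau=\eta_k^2D_kAD_k\succeq0$, and for Hermitian $U$,

$$(\phi_k^\tau)''[U,U]\le2\operatorname{tr}(\Gamma_kUD_kU),\qquad(\phi_k^\tau)''[Q,U]=0.\tag{9}$$

The second relation follows from homogeneity.

Let $\psi(Q)=\sum_k\mu_k\phi_k^\tau(Q)-\tau\log(1-\operatorname{tr}Q)$. Let $b_\tau(E)$ maximize

$$\log\det(Q+E)+\tau\log\det Q-\psi(Q)$$

over $Q\succ0$, $\operatorname{tr}Q<1$. The map $b_\tau$ is smooth by the implicit function theorem.

Both barrier terms in this objective are nonpositive and vanish pointwise as $\tau\to0$. Thus, if $\tau_n\to0$ and $E_n\to E$, every limit point of $b_{\tau_n}(E_n)$ solves (1). It follows that $b_\tau\to b$ uniformly on compact sets of positive definite $E$.

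**Lemma 8** *Let $0\prec E\preceq\nu I$, $\nu\le\ell$ and $0\le\sigma\le1$. Put $Q=b_\tau(E)$, $W=Q+E$ and $\vartheta=\nu/\ell+\sigma$. If $\pm Y\preceq E+\sigma W$, then the derivative $X$ of $b_\tau$ at $E$ in the direction $Y$ satisfies*

$$\pm X\preceq22N\sqrt\vartheta\,(Q+\ell I).$$

*Proof.* For $P\succ0$ and any square $U$, write $\|U\|_P=\|P^{-1/2}UP^{-1/2}\|_F$. Put

$$[\![U]\!]^2=\|U\|_W^2+\tau\|U\|_Q^2,\qquad\Lambda=Q+\ell I,\qquad\Omega=E+\sigma W.$$

Then $W\preceq\Lambda$ and $\Omega\preceq\vartheta\Lambda$. It suffices to show that $\|X\|_\Lambda\le22N\sqrt\vartheta$.

Stationarity gives

$$B:=W^{-1}+\tau Q^{-1}=\nabla\psi(Q)\succeq\sum_k\mu_k\Gamma_k.$$

Differentiating the stationarity equation gives

$$W^{-1}(X+Y)W^{-1}+\tau Q^{-1}XQ^{-1}+\psi''X=0.\tag{10}$$

Let $X_0$ solve (10) with the term $\psi''X$ deleted. Then (10) says that $X$ minimizes the convex function $[\![V-X_0]\!]^2+\psi''[V,V]$ over Hermitian $V$. In particular,

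$$[\![X-X_0]\!]^2\le[\![V-X_0]\!]^2+\psi''[V,V]\qquad\text{for all Hermitian }V.\tag{11}$$

*Step 1: bounds on $X_0$.* Choose $F$ with $W=FF^H$ and $Q=F\operatorname{diag}(d_i)F^H$, where $0<d_i<1$. Then $\Omega=F\operatorname{diag}(o_i)F^H$ with $o_i=1-d_i+\sigma\le2$. Writing $Y=FyF^H$ and $X_0=FxF^H$, we find

$$x_{ij}=-\frac{y_{ij}}{1+\tau/(d_id_j)}.$$

Since $1+\tau/d_i\le(1+\tau/(d_id_j))^2$,

$$\operatorname{tr}(BX_0\Omega^{-1}X_0)=\sum_{i,j}\Big(1+\frac\tau{d_i}\Big)\frac{|x_{ij}|^2}{o_j}\le2\sum_{i,j}\frac{|y_{ij}|^2}{o_io_j}=2\|Y\|_\Omega^2\le2N.$$

Put $\zeta=\|B^{1/2}X_0\|_F$. Using $\Lambda^{-1}\preceq B$ and $\Lambda^{-1}\preceq\vartheta\Omega^{-1}$, we obtain

$$\zeta^2\le2N\|\Omega\|,\qquad\|X_0\|_\Lambda^2\le2N\vartheta.\tag{12}$$

*Step 2: the case $u:=\|Q\|<N\nu$.* Pairing (10) with $X$ gives $\|X\|_W\le\|Y\|_W\le2\sqrt N$. Also $W\preceq\beta\Lambda$ with $\beta=\min\{1,2N\nu/\ell\}\le\sqrt{2N\vartheta}$. Hence

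$$\|X\|_\Lambda\le\beta\|X\|_W\le2\sqrt2\,N\sqrt\vartheta.$$

*Step 3: the case $u\ge N\nu$.* Now $\|W\|\le2u$ and $\operatorname{tr}W\le2\operatorname{tr}Q$. Let $\Pi$ be the spectral projector of $Q$ for the eigenvalues at most $u/2$, and let $\Pi'=I-\Pi$. We apply (11) with

$$V=\Pi X_0\Pi-\xi Q,\qquad\xi=\frac{\operatorname{tr}(\Pi X_0)}{\operatorname{tr}Q}.$$

This choice avoids the top eigenvectors of $Q$, where $D_k$ may be arbitrarily large. It restores zero trace along $Q$, a direction in which the price has no curvature.

We have

$$\Pi'W^{-1}\Pi'\preceq\Pi'Q^{-1}\Pi'\preceq(2/u)I\preceq4W^{-1},\qquad\Pi'Q^{-1}\Pi'\preceq Q^{-1}.$$

Hence $\Pi'B\Pi'\preceq4B$. It follows that $\|B^{1/2}\Pi'X_0\|_F\le2\zeta$ and $\|B^{1/2}\Pi X_0\|_F\le3\zeta$.

Since $W^{-1}\preceq Q^{-1}$, every square $U$ satisfies

$$[\![U\Pi']\!]^2\le\operatorname{tr}(BU\Pi'Q^{-1}\Pi'U^H)\le(2/u)\|B^{1/2}U\|_F^2 .$$

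The norm $[\![\cdot]\!]$ is invariant under adjoints, and $X_0-\Pi X_0\Pi=X_0\Pi'+(\Pi X_0\Pi')^H$. Therefore

$$[\![X_0-\Pi X_0\Pi]\!]\le4\zeta\sqrt{2/u}.$$

Next, $|\operatorname{tr}(\Pi X_0)|\le\|\Pi W^{1/2}\|_F\|W^{-1/2}X_0\|_F\le\zeta\sqrt{\operatorname{tr}W}$, so $|\xi|\le\zeta\sqrt{2/u}$. Together with $[\![Q]\!]^2\le2N$, this gives

$$[\![V-X_0]\!]\le(4+\sqrt{2N})\,\zeta\sqrt{2/u}.$$

Because $\operatorname{tr}V=0$, the trace barrier contributes nothing to $\psi''[V,V]$. Because $\eta_k>u$, we have $\Pi D_k\Pi\preceq(2/u)I$. Both parts of (9) then yield

$$\psi''[V,V]\le\frac4u\operatorname{tr}\big(B(\Pi X_0\Pi)^2\big)\le\frac{36\zeta^2}u.$$

Inserting these bounds in (11), and using (12) with $\|\Omega\|\le\nu+2\sigma u$,

$$\|X-X_0\|_W^2\le\frac{96N\zeta^2}u\le192N^2\Big(\frac\nu u+2\sigma\Big).$$

Finally, $W\preceq\beta\Lambda$ with $\beta=\min\{1,2u/\ell\}$. Since $\beta^2\le2u/\ell$ and $\beta^2\le1$, we get $\|X-X_0\|_\Lambda^2\le384N^2\vartheta$. With (12),

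$$\|X\|_\Lambda\le(\sqrt{384}+\sqrt2)N\sqrt\vartheta\le22N\sqrt\vartheta.\qquad∎$$

**Choice of parameters.** We may assume $\mathrm{inr}>0$. Take $p$ and $\nu$ from (3).

- *Case I: (a) holds, or (b) holds and $p\,\mathrm{inr}\le1$.* Set $\ell=1/\mathrm{inr}$ and $\sigma=0$. Then $\vartheta=\alpha(1+p\,\mathrm{inr})$.
- *Case II: (b) holds and $p\,\mathrm{inr}>1$.* Set $\ell=p/\sqrt\kappa$ and $\sigma=\alpha\sqrt\kappa$. Since $\nu\le2\alpha p$, we have $\vartheta\le3\alpha\sqrt\kappa$.

In both cases $\vartheta\le1/(2000N^2)$. Hence $\nu\le\ell$, $\sigma\le1$ and $22N\sqrt\vartheta\le1/2$.

**Contraction.** Define the shifted Thompson metric

$$d_\ell(Q,Q')=\min\{t\ge0:\ e^{-t}(Q+\ell I)\preceq Q'+\ell I\preceq e^t(Q+\ell I)\}.$$

Take two rival profiles with $0\preceq Q_r,Q_r'\preceq pI$ and $d_\ell(Q_r,Q_r')\le t$ for all $r\ne q$. With $\Lambda_r=Q_r+\ell I$ and $\Lambda_r'=Q_r'+\ell I$, join them by the path

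$$Q_r(z)+\ell I=\Lambda_r^{1/2}\big(\Lambda_r^{-1/2}\Lambda_r'\Lambda_r^{-1/2}\big)^z\Lambda_r^{1/2},\qquad0\le z\le1 .$$

The weighted geometric mean is monotone in both arguments [16], so $0\preceq Q_r(z)\preceq pI$. Thus $E_q\preceq\nu I$ along the path. Differentiating in $z$ shows that $\pm\dot Q_r\preceq t(Q_r(z)+\ell I)$. By (7),

$$\pm\dot E_q\preceq t\,L_q\big(R_q-I+\ell\,\mathrm{inr}\,I\big)L_q^H.$$

In Case I, the right side equals $tE_q$.

In Case II, $L_q=H_{qq}^{-1}$, so the right side is at most $t(E_q+\alpha\ell I)$, and $\alpha\ell=\sigma p/\kappa$. Lemma 1 and (3) give $b(E_q)+E_q\succ(p/\kappa)I$. By uniform convergence, the same holds for $b_\tau$ along the whole path once $\tau$ is small.

In either case, Lemma 8 gives

$$\pm\frac{d}{dz}\,b_\tau(E_q)\preceq\frac t2\big(b_\tau(E_q)+\ell I\big).$$

Integrate the derivative of $\log v^H(b_\tau(E_q)+\ell I)v$ for each vector $v\ne0$, and let $\tau\to0$. The two best responses are then at $d_\ell$-distance at most $t/2$.

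By Lemma 1, all NEs satisfy $Q_r\preceq pI$, and so do all strategies in use from time $n_1$ on. The bound on the largest distance to an NE therefore halves in every later epoch. This proves convergence and uniqueness. ∎

### 8.4. Proof of Theorem 5

The hypothesis makes $I-C(\mu)$ a P-matrix, so $\rho(C(\mu))<1$ and Theorem 3 applies at every price. Apply Lemma 2 to $Q^\star(\mu)$ and $Q^\star(\mu')$, sum over $q$, and use $\sqrt{xy}\le(x+y)/2$. This gives

$$(\mu-\mu')^T\big(h(\mu)-h(\mu')\big)\ge c_0\|e\|^2.\tag{13}$$

Since $\|W_q\|,\|W_q'\|\le\omega$,

$$|\phi_{kq}(Q_q)-\phi_{kq}(Q_q')|\le\sqrt N\,M_{kq}\|Q_q-Q_q'\|_F\le\sqrt N\,M_{kq}\,\omega\,e_q.$$

By Cauchy–Schwarz, the right side of (13) is at least $c\|h(\mu)-h(\mu')\|^2$. So $h$ is co-coercive with constant $c$.

The problem $0\le\mu\perp h(\mu)\ge0$ has a solution, because $\mathcal G$ has an equilibrium [1, Prop. 2]. For a solvable variational inequality with a $c$-co-coercive map, the projection method converges to a solution whenever $0<\inf\gamma_n\le\sup\gamma_n<2c$ [17, Thm. 12.1.8]. Hence the prices converge. Since $h$ is bounded, (13) shows that the covariances converge too.

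For two solutions $\mu$ and $\mu'$, the left side of (13) is nonpositive, so $e=0$ and the covariances coincide. ∎
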